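# Dose Limits of Quantitative Cone-Beam CT With and Without an Image Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—CT numbers become biased at low dose, and pre-log statistical models are a standard remedy. This paper asks how accurate any method can be. The target is a fixed smooth average of the image. The data are a monochromatic cone-beam scan with $V$ views, Poisson and Gaussian noise, and noise-equivalent dose $D$. Suppose the image is known only to be nonnegative and bounded. We prove that every estimator has worst-case error at least $D^{-o(1)}\min\{D^{-1/4},(V/D)^{1/3}\}$, for every smooth simple source curve whose tangent lines miss a ball containing the object. An explicit estimator matches this exponent for complete helical scans with sufficiently fine detector cells, a random start position, and at least a fixed positive power of $D$ views. For such scans with dense views, accuracy $e$ costs dose $e^{-4+o(1)}$, instead of the $e^{-2}$ predicted by the linear post-log model. Fewer views are polynomially better at the same dose, even without electronic noise. A total variation bound on the image restores the cost $e^{-2+o(1)}$.

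**Index Terms**—Low-dose CT, CT number bias, pre-log models, cone-beam geometry, minimax estimation, dose fractionation.

## I. Introduction

Several uses of X-ray computed tomography (CT), such as attenuation correction for PET, depend more on correct regional averages than on fine detail. They are natural candidates for very low doses, reached either by weakening each view or by taking fewer views. A main obstacle is bias in the reconstructed attenuation values. It is therefore important to know how much of the error an exact likelihood can remove, and how much requires knowledge about the image. We first review what is known and then describe our results.

### A. Background

Post-log methods take logarithms of noisy counts, which introduces bias. Pre-log methods model the raw counts and are more accurate in ultra-low-dose experiments [2]. Ye, Ravishankar, Long and Fessler [1] combined the pre-log shifted-Poisson likelihood with a box constraint and a union of learned transforms. Their method, SPULTRA, reduced the bias of region-of-interest (ROI) means. Their theorem concerns convergence of the iterates and does not bound the reconstruction error.

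Other work corrects the logarithm itself [3]. Gomez, Swanson and Tamasan [4] prove central limit theorems for corrected log data from a Lipschitz planar image, with a growing number of photons per ray. In the linear model with Gaussian noise, Monard, Nickl and Paternain [5] show that smooth averages can be estimated efficiently at the parametric rate, which corresponds to $D^{-1/2}$. Linear noise analysis also underlies the dose fractionation principle, according to which photon noise depends on the total dose and not on its division among views [6], [7].

These analyses leave out a second source of bias. Weak measurements must be pooled, and an average of exponentials differs from the exponential of the average. For finite detectors this is the nonlinear partial volume effect [8]–[10]. A related effect occurs in correlated random media [11]. To our knowledge, it was not known whether an optimal estimator could detect and correct this effect, given an arbitrarily fine detector.

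Our methods have several precedents. Nonlinear functionals of rough densities can have slower than parametric rates [12], [13]. Moment matching and unbiased polynomial estimation are standard tools for such problems [14]–[16]. Those lower bounds perturb different observations independently, whereas a cone-beam sinogram must come from a single bounded image. The parabolic scaling that we use is familiar from restricted X-ray transforms with fold singularities [17].

### B. Contributions

We prove a lower bound for all estimators of an ROI average of a bounded image (Theorem 1). We also give an estimator that matches its exponent for complete helical scans with fine cells, a random start and polynomially many views (Theorem 2). For those scans, the results answer three questions.

1. *Does an exact measurement model give the usual square-root law?* No. With dense views and only a box constraint, the optimal error is $D^{-1/4+o(1)}$.
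2. *Is it harmless to divide the dose among more views?* No. With $V=D^b$ views, $0<b<1/4$, the error improves to $D^{-(1-b)/3+o(1)}$.
3. *Does an image model matter even for a coarse average?* Yes. A total variation bound improves the error to $D^{-1/2+o(1)}$.

The main new tool is a pair of random textures made of thin planks. Their transmitted intensities have nearly equal correlations up to any fixed order, in all views at once, although their ROI averages differ.

### C. Organization

Section II formulates the problem and Section III describes the estimator. Section IV states the theorems, and Section V concludes. Complete proofs follow in the supplement (Sections VI and VII).

## II. Problem Formulation

Let $\mathbb B$ be the closed unit ball of $\mathbb R^3$. We consider the continuous version of the box constraint in [1], and its subclass with total variation at most a fixed $L>0$:
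$$
\mathcal X=\{x:\ 0\le x\le x_{\max},\ x=0\text{ outside }\mathbb B\},\qquad
\mathcal X_{\rm TV}=\{x\in\mathcal X:\ {\rm TV}(x)\le L\}.
$$
The target is $\theta(x)=\int\varphi x$. The ROI weight $\varphi\ne0$ is fixed, smooth and supported in the interior of $\mathbb B$.

The source follows a smooth, regular, injective curve $a(t)$, $0\le t\le1$. We assume that it extends to a slightly larger interval, on which we use the following conditions.

- **(A1)** No tangent line of the curve meets $\mathbb B$.
- **(A2)** The ball $\mathbb B$ lies in the interior of the convex hull of $a((0,1))$. The number of points in which a plane meets the curve is bounded. For each $u\in\mathbb B$, the function $t\mapsto\det(u-a(t),a'(t),a''(t))$ has only simple zeros.

Both hold, after rescaling $t$, for a helix $(R\cos t,R\sin t,ct)$ with $R>1$ and $c>0$ that extends more than a turn above and below $\mathbb B$. We call this a *complete helical scan*. In particular, the derivative of the determinant is $cR(u_1\cos t+u_2\sin t-R)<0$.

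A *ray* is a pair $r=(t,\omega)$ with $\omega\in\mathbb S^2$, and
$$Ax(r)=\int_0^\infty x(a(t)+s\omega)\,ds .$$
The views are taken at $t=(v+U)/V$, $0\le v<V$. The start position $U$ is uniform on $[0,1)$ and is recorded. In each view, $\mathbb S^2$ is partitioned into $N_d/V$ detector cells of equal area. Given $U$, the measurements are independent, with
$$
y_i={\rm Poisson}(\lambda_i)+\mathcal N(0,\sigma^2),\qquad
\lambda_i=I_0\cdot\operatorname*{mean}_{r\in\text{cell }i}e^{-Ax(r)} .\tag{1}
$$
Here $\sigma\ge0$ is fixed and $I_0>0$ is arbitrary. The *noise-equivalent dose* is
$$D=\frac{N_dI_0^2}{I_0+\sigma^2}.$$
For $\sigma=0$ it is the expected number of emitted photons.

Let $d\omega$ be normalized area, and let $\mu$ be the probability measure on rays that picks a uniform view and a uniform direction. We study the minimax error
$$
\mathcal E(\mathcal X)=\inf_{\hat\theta}\sup_{x\in\mathcal X}\mathbb E|\hat\theta(y,U)-\theta(x)|,
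$$
and its analogue $\mathcal E(\mathcal X_{\rm TV})$. The critical scale is
$$w_*=\min\{D^{-1/4},(V/D)^{1/3}\},\tag{2}$$
which solves $Dw^3\max\{w,1/V\}=1$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ never depend on $D,V,N_d,I_0,U$, the cells or the image.

## III. Algorithm

The estimator pools raw counts over thin bins aligned with the source motion, and then estimates one logarithm per bin. Assume (A1), (A2) and $V\ge D^b$ for a fixed $b>0$. Choose $0<\varepsilon<\min\{b/2,1/10\}$ and put
$$\gamma=D^{-\varepsilon},\qquad w=D^{\varepsilon}w_*,\qquad M=\lceil1/\varepsilon\rceil .$$

### A. Weight Design

Lemma 4 constructs $\psi\in C_c^\infty((0,1)\times\mathbb S^2)$, vanishing near the directions $\pm a'(t)$, such that
$$\theta(x)=\iint\psi\,Ax\,dt\,d\omega .\tag{3}$$
We remove the rays near the osculating plane of the curve. Let $\Delta(t,\omega)=\det(\omega,a'(t),a''(t))$. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi=1$ on $[-1,1]$ and $\int s^j\chi(s)\,ds=0$ for $0\le j<M$. Set
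$$\psi_\gamma=\psi\cdot\big(1-\chi(\Delta/\gamma)\big).$$

### B. Binning Step

Divide the views into consecutive blocks of between $\lceil wV\rceil$ and $2\lceil wV\rceil-1$ views. For each block, use spherical coordinates whose pole is the direction of $a'$ at the first view. Cut the sphere into rectangles of side $\asymp w$ in polar angle and $\asymp w^2$ in azimuth.

Assign each cell of the block to one rectangle that it meets. The cells assigned to a rectangle form a *bin* $B$. Keep the bins that meet the support of $\psi_\gamma$.

### C. Logarithm Estimation Step

Let $Y$ be the sum of the $n$ measurements in a bin. Define polynomials $H_m$ by
$$
\sum_{m\ge0}H_m(Y)\frac{z^m}{m!}=(1+z)^Y\exp\!\big(-\tfrac12n\sigma^2\log^2(1+z)\big).\tag{4}
$$
Let $L_J(q)=\sum_{m=1}^J(1-q)^m/m$. Choose $J=O(\log D)$ so that $|L_J(q)+\log q|\le1/D$ on $[e^{-2x_{\max}},1]$. Expand $L_J$ in powers of $q$ and replace $q^m$ by $H_m(Y)/(nI_0)^m$. Call the result $\hat l_B$. It is defined for zero and negative $Y$ as well. The estimator is
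$$\hat\theta=\sum_B\hat l_B\int_B\psi_\gamma\,d\mu .\tag{5}$$

### D. Computational Cost

Given the bins and their weights, (5) takes one pass through the data and $O(\log^2D)$ arithmetic operations per bin.

## IV. Error Analysis

The first result applies to every estimator, including those that use the exact likelihood of (1).

**Theorem 1.** *Assume (A1). For every $\varepsilon>0$ and all sufficiently large $D$,*
$$\mathcal E(\mathcal X)\ge D^{-\varepsilon}w_* .$$
*This holds uniformly over $V$, $N_d$, $I_0$ and the detector cells.*

The proof also applies to each fixed $U$, and to a closed curve such as a circle if $t$ is read modulo 1. It exhibits a distribution of images, depending on $D$ and $V$, for which even the Bayes estimator has this error. Training on that distribution therefore cannot help.

**Theorem 2.** *Assume (A1) and (A2), and fix $b>0$. Suppose that $V\ge D^b$ and that every detector cell has diameter at most $w_*^2$. For $0<\varepsilon<\min\{b/2,1/10\}$ and all sufficiently large $D$, the estimator (5) satisfies*
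$$
\sup_{x\in\mathcal X}\mathbb E|\hat\theta-\theta(x)|\le D^{7\varepsilon}w_*,\qquad
\sup_{x\in\mathcal X_{\rm TV}}\mathbb E|\hat\theta-\theta(x)|\le D^{7\varepsilon-1/2}.
$$
*Moreover, $\mathcal E(\mathcal X_{\rm TV})\gtrsim D^{-1/2}$.*

Under the assumptions of Theorem 2, the optimal errors are therefore as follows.

| Image class | Views | Minimax error | Dose for accuracy $e$ |
|---|---|---|---|
| $\mathcal X$ | $V\ge D^{1/4}$ | $D^{-1/4+o(1)}$ | $e^{-4+o(1)}$ |
| $\mathcal X$ | $V=\lceil D^b\rceil,\ 0<b<1/4$ | $D^{-(1-b)/3+o(1)}$ | $e^{-3/(1-b)+o(1)}$ |
| $\mathcal X_{\rm TV}$ | $V\ge D^b$ | $D^{-1/2+o(1)}$ | $e^{-2+o(1)}$ |

For $\sigma=0$ and cells of diameter at most $D^{-2/3}$, the first two rows compare the same detector at the same physical dose. Thus dose fractionation fails for this task even with ideal photon counting. By contrast, if one observes $Ax$ in white noise of level $D^{-1/2}$, then (3) gives error $O(D^{-1/2})$ for every image.

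The exponent $1/4$ has a simple informal explanation. Consider a plank of size $1\times w\times w^2$ that points at the source curve and lies in a plane tangent to it. A fraction $w^4$ of all rays runs along the plank, so it cannot be detected when $Dw^4\ll1$. If such planks fill the object, a fraction $w$ of the rays runs along one of them, and the Beer–Lambert law produces a bias of order $w$. The work in Theorem 1 is to prevent the planks from being detected collectively.

## V. Conclusions

We determined the dose exponents for estimating a smooth ROI average in complete helical CT with fine cells, a random start and polynomially many views. With dense views, a box constraint gives a fourth-power dose law, while a total variation bound gives the usual square law. This supports the joint use of statistical and image models advocated in [1], although we do not analyze the learned regularizer used there.

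The results are asymptotic and worst-case. The hard images have structure much finer than clinical voxels, and the constants in the lower bound are not explicit. We make no claim about the size of the effect in patients, or that sparse views help with fine detail. Matching bounds for coarse detectors and polychromatic sources remain open.

# Supplementary Materials

## VI. Proof of the Lower Bound

We condition on $U$. The images that we construct do not depend on it. Fix a smooth $h\ge0$, supported in the interior of $\mathbb B$, with $\theta(h)\neq0$. In this section $w$ is a free small parameter until Part 2. The norm of a function of $m$ rays is that of $L^2(\mu^m)$.

### A. Preliminaries

#### 1) An information inequality

Write $P_\lambda$, or $P_x$, for the law of the data, and $\|\cdot\|_1$ for the total variation norm. For a bounded image $x\ge0$ and a function $T$ of $m$ rays, define
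$$
\mathcal D_x[T]=\sum_{i_1,\dots,i_m}c_{i_1\dots i_m}\,\partial_{\lambda_{i_1}}\!\cdots\partial_{\lambda_{i_m}}P_\lambda,\qquad
c_{i_1\dots i_m}=(N_dI_0)^m\!\int T\prod_le^{-Ax(r_l)}\,d\mu^m .
$$
The integral is over the product of the cells $i_1,\dots,i_m$.

**Lemma 1.** *Uniformly in $x\ge0$, we have $\|\mathcal D_x[T]\|_1\le C_mD^{m/2}\|T\|$. For $p\in\mathcal X$ and fixed $k$,*
$$
\Big\|P_{x+p}-P_x-\sum_{m=1}^k\frac1{m!}\mathcal D_x\big[(e^{-Ap}-1)^{\otimes m}\big]\Big\|_1\lesssim(D\|Ap\|^2)^{(k+1)/2}.\tag{6}
$$

*Proof.* Let $f_\lambda$ be the density of one measurement, and let $s_n=\partial_\lambda^nf_\lambda/f_\lambda$ for $n\ge1$. Then $\mathbb Es_n=0$. For a Poisson variable, $\mathbb Es_n^2=n!/\lambda^n$. Adding noise replaces $s_n$ by a conditional expectation, so this remains an upper bound.

If $\sigma>0$, let $\phi$ be the Gaussian density and let $\nabla\phi(y)=\phi(y-1)-\phi(y)$. Then $s_n$ is also the conditional expectation of $\nabla^n\phi/\phi$ evaluated at the Gaussian noise. Its second moment is thus bounded independently of $\lambda$. In all cases,
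$$\mathbb Es_n^2\le C_n(\lambda+\sigma^2)^{-n}.$$

Products of such scores over different sets of cells are orthogonal, and each set arises from at most $m^m$ index tuples. Hence, for any coefficients $c$,
$$
\Big\|\sum c_{i_1\dots i_m}\partial_{\lambda_{i_1}}\!\cdots\partial_{\lambda_{i_m}}P_\lambda\Big\|_1^2\lesssim\sum\frac{c_{i_1\dots i_m}^2}{\prod_l(\lambda_{i_l}+\sigma^2)} .\tag{7}
$$
For our coefficients, Cauchy–Schwarz gives $c^2\le(\prod_l\lambda_{i_l})(N_dI_0)^m\int T^2d\mu^m$, with the integral over the same cells. Since $\lambda_i/(\lambda_i+\sigma^2)\le I_0/(I_0+\sigma^2)$, the first claim follows.

For (6), apply Taylor's formula on the segment from $\lambda(x)$ to $\lambda(x+p)$. Each intensity changes by a bounded factor on this segment, so (7) with $m=k+1$ bounds the remainder. ∎

#### 2) Polynomials that count lines

Use coordinates $(s,y)\in\mathbb R\times\mathbb R^2$, and call $s$ the *depth*. Identify the line $y=z'+sz''$ with $z=(z',z'')\in\mathbb R^4$. A *configuration* is a list of at most $k$ lines, with repetitions allowed. For a box $Q$, let $\ell_Q$ be the sum over these lines of the length of the depth interval spent in $Q$.

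**Lemma 2.** *Fix $k$ and $s_0,R,\eta>0$. There are finitely many boxes in $[-s_0,s_0]\times\mathbb R^2$ and an integer $d$ with the following property. For each $\alpha>0$ there is a finite list of polynomials of degree at most $d$ in the variables $e^{-\alpha\ell_Q}$ such that, for every $E\subset\{|z|\le R\}$ and $1\le n\le k$, some polynomial on the list equals*

- *$1$ on every configuration with at least $n$ lines in $E$;*
- *$0$ on every configuration with fewer than $n$ lines within distance $\eta$ of $E$.*

*Proof.* Replace $E$ by the union $E_1$ of the closed grid cubes of diameter $\eta/2$ that meet it. Let $E_2$ be the open $\eta/2$-neighborhood of $E_1$. Only finitely many pairs $(E_1,n)$ occur, so it suffices to treat one.

Regard configurations as points of the compact space $(\mathbb R^4\cup\{\infty\})^k$, where $\infty$ denotes an absent line. Let $K_1$ consist of those with at least $n$ lines in $E_1$. Let $K_0$ consist of those with fewer than $n$ lines in $E_2$. These sets are compact and disjoint.

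Take one configuration from each. Some line $z_0$ has different multiplicities $n_1$ and $n_0$ in them. Distinct lines meet at no more than one depth. We can therefore choose $(k+1)^2$ closed boxes $Q=I\times Y$, with disjoint intervals $I$, such that:

- $z_0$ stays in the interior of $Y$ throughout $I$;
- every other line of the two configurations misses $Q$.

These properties persist under small perturbations of the lines. A line sufficiently near $\infty$ meets at most one of the boxes, because a line through two of them has bounded parameters. Thus, near the first configuration, $\ell_Q=n_1|I|$ for all but at most $k$ boxes. Near the second, the same holds with $n_0$.

Let $v_Q$ be the affine function of $e^{-\alpha\ell_Q}$ that equals $1$ at $\ell_Q=n_1|I|$ and $0$ at $\ell_Q=n_0|I|$. Split the boxes into $k+1$ groups of size $k+1$, and form
$$1-\prod_{\rm groups}\Big(1-\prod_{Q\in{\rm group}}v_Q\Big).$$
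Near the first configuration, some group has all $v_Q=1$, so this equals $1$. Near the second, every group contains a zero, so it equals $0$.

Now fix the first configuration and cover $K_0$ by finitely many such neighborhoods. The product of the corresponding polynomials is $1$ near the first configuration and $0$ on $K_0$. Cover $K_1$ by finitely many of these new neighborhoods, with polynomials $f_i$, and take $1-\prod_i(1-f_i)$. No box, neighborhood or degree bound depended on $\alpha$. ∎

#### 3) Planks

Let $\mathbb B^+$ be a slightly larger closed ball that all tangent lines still miss. For each $t\in w\mathbb Z\cap[0,1]$, take a grid of directions with spacing $w$ in polar angle and $w^2$ in azimuth about $a'(t)$. A *node* $j=(t_j,\omega_j)$ is a grid ray that meets $\mathbb B^+$. By (A1), the polar angles of nodes stay away from $0$ and $\pi$.

Give node $j$ the orthonormal frame with $e_1=\omega_j$, with $e_2$ along the component of $a'(t_j)$ normal to $e_1$, and with $e_3=e_1\times e_2$. Let $o_j$ be the point of its line closest to the origin. Use the coordinates
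$$
s=(u-o_j)\cdot e_1,\qquad y=\Big(\frac{(u-o_j)\cdot e_2}{w},\ \frac{(u-o_j)\cdot e_3}{w^2}\Big).\tag{8}
$$
Let $z_j(r)$ represent the line of a ray $r$ in these coordinates, with $z_j(r)=\infty$ if $\omega\perp e_1$. Define the plank $\Pi_j(R)=\{|s|\le s_0,\ |y|\le R\}$, and put
$$
\zeta_j(r)=\Big(\frac{t-t_j}w,\frac{\omega-\omega_j}w,\frac{\omega\cdot e_3}{w^2}\Big),\qquad \mathcal N_j(R)=\{r:|\zeta_j(r)|\le R\}.
$$

Fix $s_0$ so small that two properties hold for small $w$. First, all planks lie in a fixed ball about the origin that is disjoint from the source curve. Second, planks of nodes passing within $O(w)$ of $\operatorname{supp}h$ lie in $\mathbb B$. By the first property, a ray meeting $\mathbb B$ has the same chord in any plank as its full line.

**Lemma 3.** *There are $c_0,R_0>0$ such that the following hold for each fixed $R$ and small $w$, with constants depending on $R$.*

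*(a) There are $O(w^{-4})$ nodes. Each ray $r$ meeting $\mathbb B$ can be assigned a node $j(r)$ with $r\in\mathcal N_{j(r)}(R_0)$. On $\mathcal N_j(R)$ we have $|z_j|\lesssim1$. If $\mathcal N_j(R)$ meets $\mathcal N_{j'}(R)$, then $\mathcal N_{j'}(R)\subset\mathcal N_j(C)$.*

*(b) A line meeting $\mathbb B^+$ has $|z_j|\le R$ for $O(1)$ nodes. A ball of radius $w^2$ meets $O(1/w)$ planks $\Pi_j(R)$.*

*(c) $\|A1_{\Pi_j(R)}\|^2\lesssim\kappa$, where $\kappa=w^3\big(w\log(1/w)+1/V\big)$.*

*(d) Call a ray* exceptional *if $|z_j(r)|\le R$ for some node with $|t-t_j|>c_0$. The exceptional rays have $\mu$-measure $O(w^2)$.*

*(e) Let $r,r'$ meet $\mathbb B$, have source parameters within $c_0$ of $t_j$, and satisfy $|z_j|\le R$. For every node $j'\in\mathcal N_j(R)$,*
$$|\zeta_{j'}(r)-\zeta_{j'}(r')|\lesssim|z_j(r)-z_j(r')|.$$

*Proof.* (a) The first two claims follow from the grid spacing, since $e_3$ is normal to the meridian plane of $\omega_j$. Let $r\in\mathcal N_j(R)$. Because $a'(t_j)\cdot e_3=0$, both $a(t)-a(t_j)$ and $\omega$ have $e_2$-component $O(w)$ and $e_3$-component $O(w^2)$. This bounds $z_j(r)$.

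If the two neighborhoods meet, their frames differ by $O(w)$. The difference of two directions in $\mathcal N_{j'}(R)$ then has length $O(w)$ and $e_3$-component $O(w^2)$ in either frame. The inclusion follows.

(b) For any line $\Lambda$ meeting $\mathbb B^+$,
$$\{t:\operatorname{dist}(a(t),\Lambda)\le\varrho\}\ \text{ is covered by $O(1)$ intervals of length }O(\varrho).\tag{9}$$
Indeed, by (A1) and compactness, the projection of $a'(t)$ normal to $\Lambda$ is bounded below whenever $a(t)$ is near $\Lambda$. Split the curve into $O(1)$ short arcs. The projection is then bi-Lipschitz on every arc that comes near $\Lambda$, which proves (9).

A line with $|z_j|\le R$ passes within $O(w)$ of $a(t_j)$, so (9) leaves $O(1)$ values of $t_j$. For each value, its direction determines the polar angle of $\pm\omega_j$ to within $O(w)$ and the azimuth to within $O(w^2)$. This leaves $O(1)$ nodes.

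The same angular count, applied to the direction from $a(t_j)$ to a ball of radius $w^2$, gives $O(1)$ planks for each of the $O(1/w)$ values of $t_j$.

(c) In every view, polar coordinates give $\int A1_\Pi\,d\omega\lesssim|\Pi|\lesssim w^3$. If a ray has a chord of length $\ell$ in the plank, its source is within $O(w/\ell)$ of the axis $\Lambda$. Hence
$$\sup_\omega A1_\Pi(t,\omega)\lesssim\min\{1,w/\operatorname{dist}(a(t),\Lambda)\}.$$
By (9), a fraction $O(\varrho+1/V)$ of the views has distance at most $\varrho$. Summing over dyadic $\varrho\ge w$ proves (c).

(d) Suppose $|z_j(r)|\le R$. Project the line of $r$ onto the plane through $a(t_j)$ spanned by $e_1,e_2$. The projection crosses the tangent line at $a(t_j)+\tau a'(t_j)$ with $\tau=O(w)$. The line itself therefore passes within $O(w^2)$ of $a(t_j+\tau)$.

If $|t-t_j|>c_0$, it follows that $\pm\omega$ is within $O(w^2)$ of
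$$\Big\{\frac{a(t')-a(t)}{|a(t')-a(t)|}:\ |t'-t|\ge c_0/2\Big\}.$$
By injectivity, this set consists of at most two arcs of bounded length. The neighborhood has area $O(w^2)$ in every view.

(e) Choose $c_0$ so small that, for $|t-t_j|\le c_0$, both $a'(t)\cdot e_2$ and $(o_j-a(t))\cdot e_1$ are bounded below by a positive constant. Both rays then point along positive multiples of $e_1+wz_1''e_2+w^2z_2''e_3$, each with its own $z''$. With $\eta=|z_j(r)-z_j(r')|$, we obtain
$$|\omega-\omega'|\lesssim\eta w,\qquad |(\omega-\omega')\cdot e_3|\lesssim\eta w^2 .$$
Each source lies on its line, so
$$(a(t)-o_j)\cdot e_2=w\big(z_1'+z_1''\,(a(t)-o_j)\cdot e_1\big).$$
Subtracting the two equations gives $|t-t'|\lesssim\eta w+w|t-t'|$, and hence $|t-t'|\lesssim\eta w$. Finally, the frames of $j$ and $j'$ differ by $O(w)$. ∎

### B. Proof of Theorem 1 – Part 1

This part constructs a signed mixture of small images that has no mean attenuation, but whose effect on the data nearly cancels that of $h$.

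**Proposition 1.** *Fix $k\ge1$ and $\alpha_0>0$. For small $w$ there is a finitely supported signed measure $\nu$ on functions $0\le p\le\alpha_0$, called particles, with the following properties.*

1. *Each particle is supported in $O(1)$ planks inside $\mathbb B$. The total mass of $|\nu|$ is $O(w^{-4})$. The particles meeting any ball of radius $w^2$ have $|\nu|$-mass $O(1/w)$.*
2. *$\int p\,d\nu(p)=0$.*
3. *For $1\le m\le k$, the function*
$$T_m(r_1,\dots,r_m)=\int\prod_{l=1}^m\big(e^{-Ap(r_l)}-1\big)\,d\nu(p)-1_{\{m=1\}}Ah(r_1)$$
*satisfies $\|T_m\|^2\lesssim w^2\kappa^{m-1}$.*

*Proof.* We only consider rays meeting $\mathbb B$, since $T_m$ will vanish otherwise. Put $M'=2k+4$.

*Step 1: Tests.* Place the boxes of Lemma 2 in space using the coordinates (8) of a node. Suppose a line makes an angle $\vartheta$ with $e_1$. Its chord in a box has length $O(\min\{1,w/\sin\vartheta\})$. The chord length exceeds its depth extent by a fraction $1-\cos\vartheta$ of that length, and hence by $O(w)$.

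Evaluate a polynomial of Lemma 2 with total chord lengths in place of $\ell_Q$, and then apply the map $q\mapsto1-(1-q^{M'})^{M'}$. Call the result a *test*. In the two cases of the lemma, it equals $1+O(w^{M'})$ and $O(w^{M'})$, respectively.

As functions of the total chord lengths, tests have uniformly bounded derivatives of each order. Their value and gradient vanish at zero, because the original polynomial vanishes on the empty configuration.

*Step 2: Clusters.* Let $G_j$ be the test at node $j$ with $E=\{z_j(r):j(r)=j\}$ and $n=\eta=1$. Consider a list of at most $k$ rays. Then $G_j=1+O(w^{M'})$ if some ray is assigned to $j$. By Lemma 3(a,b), $G_j=O(w^{M'})$ for all but at most $k_1$ nodes, where $k_1$ is a constant.

Call $j,j'$ adjacent if $\mathcal N_j(R_0+1)$ meets $\mathcal N_{j'}(R_0+1)$. By Lemma 3(a,b), this graph has bounded degree. A *cluster* $W$ is a nonempty connected set of at most $k_1$ nodes. Choose a root $j_W\in W$, and let $\partial W$ be the set of its outside neighbors. Each node belongs to $W\cup\partial W$ for $O(1)$ clusters. Set
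$$\rho_W=\prod_{j\in W}G_j\prod_{j\in\partial W}(1-G_j).$$
For every ray $r$ on the list,
$$\sum_{W\ni j(r)}\rho_W=1+O(w^{M'}).\tag{10}$$

To see this, round the negligible $G_j$ to $0$ and round $G_{j(r)}$ to $1$. This changes the sum by $O(w^{M'})$ and leaves at most $k_1$ nonzero values. Suppose these values lie in $[0,1]$, and open each node $j$ independently with probability $G_j$. Then $\rho_W$ is the probability that $W$ is the open component of $j(r)$, so the sum is $1$. This is a polynomial identity in the remaining values, so it holds for all real values.

*Step 3: Counting in a cluster.* Put $E_W=\{z_{j_W}(r):j(r)\in W\}$. By Lemma 3(a), we can fix $R$ such that $W\subset\mathcal N_{j_W}(R)$ and $E_W\subset\{|z|\le R-1\}$ for every cluster. Define exceptional rays using this $R$.

By Lemma 3(e), there is a constant $0<\eta<1/2$ with the following property. If $r$ is not exceptional and $z_{j_W}(r)$ is within $\eta$ of $E_W$, then $r\in\mathcal N_j(R_0+1)$ for some $j\in W$. In particular, $j(r)\in W\cup\partial W$.

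Let $N_W$ be the sum, over $n=1,\dots,k$, of the tests at $j_W$ for $(E_W,n,\eta)$. Let $n_W$ be the number of rays on the list with $j(r)\in W$. Unless the list contains an exceptional ray with $|z_{j_W}|\le R$, we have
$$\rho_W(N_W-n_W)=O(w^{M'}).\tag{11}$$
Indeed, if some ray is assigned to $\partial W$, then $\rho_W=O(w^{M'})$. Otherwise, $n_W$ lines lie in $E_W$ and all the others are farther than $\eta$ from it. Then $N_W=n_W+O(w^{M'})$.

*Step 4: The measure.* Let $c_W=Ah(j_W)$ and
$$F=\sum_Wc_W\rho_WN_W .$$
Expand $F$ into monomials. On the rays $r_1,\dots,r_m$, a monomial equals $\exp(-\sum_lAp(r_l))$, where $p=\alpha\sum_Qn_Q1_Q$ with integers $n_Q\ge0$. Let $\nu(p)$ be its coefficient, so that
$$F(r_1,\dots,r_m)=\int\exp\Big(-\sum_lAp(r_l)\Big)\,d\nu(p).\tag{12}$$

The degrees are bounded independently of $\alpha$, so a small fixed $\alpha$ gives $p\le\alpha_0$. Each cluster contributes $O(1)$ monomials with bounded coefficients. Its boxes lie in $O(1)$ planks, which are inside $\mathbb B$ when $c_W\ne0$. Property 1 now follows from Lemma 3(a,b).

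Each $\rho_WN_W$ contains a factor $G_j$, so its gradient in the chord lengths vanishes at zero. Differentiating its expansion gives property 2.

*Step 5: Correlations.* Fix $r_1,\dots,r_m$. For $S\subset\{1,\dots,m\}$, write $F(S)$ for the value of $F$ on that sublist. By (12),
$$T_m=\sum_S(-1)^{m-|S|}\Big(F(S)-\sum_{i\in S}Ah(r_i)\Big).\tag{13}$$
Let $\mathcal W(r)=\{W:|z_{j_W}(r)|\le R\}$. This set has $O(1)$ elements and contains all $W\ni j(r)$. Let $\mathcal W_e$ be the union of $\mathcal W(r_i)$ over the exceptional $r_i$. There are $O(w^{-4})$ clusters, so (10) and (11) give
$$
\begin{aligned}
F(S)-\sum_{i\in S}Ah(r_i)={}&\sum_{i\in S}\sum_{W\ni j(r_i)}\big(c_W-Ah(r_i)\big)\rho_W(S)\\
&+\sum_{W\in\mathcal W_e}c_W\rho_W(S)\big(N_W(S)-n_W(S)\big)+O(w^{M'-4}).
\end{aligned}\tag{14}
$$
In the first sum, $c_W-Ah(r_i)=O(w)$ because $Ah$ is smooth.

Let $\Pi_W$ be a union of $O(1)$ planks containing $\Pi_{j_W}(2R)$ and all boxes used for $W$. Put $\pi_W=A1_{\Pi_W}$. Both $\rho_W$ and $\rho_W(N_W-n_W)$ are smooth functions, with bounded derivatives, of quantities that are additive over the rays. These quantities are the total chord lengths and $n_W$. A ray $r$ contributes $O(\pi_W(r))$ to each of them. For $n_W$, this holds because a ray assigned to $W$ traverses the whole depth of $\Pi_{j_W}(2R)$.

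A mixed difference of such a function is bounded by a constant times the product of the increments. Substituting (14) into (13) therefore gives
$$
|T_m|\lesssim\sum_{i=1}^m\big(w+1_{\{r_i\text{ exceptional}\}}\big)\sum_{W\in\mathcal W(r_i)}\prod_{l\ne i}\pi_W(r_l)+w^{M'-4}.
$$
Square this bound. Integrate first over the $r_l$ with $l\ne i$, using Lemma 3(c), and then over $r_i$, using Lemma 3(d). The result is
$$\|T_m\|^2\lesssim w^2\kappa^{m-1}+w^{4k}.$$
Since $\kappa\ge w^4$, the last term is absorbed. ∎

### C. Proof of Theorem 1 – Part 2

This part turns $\nu$ into two image distributions whose data cannot be distinguished.

Fix $0<\varepsilon<1/2$ and set
$$w=w_*^{1+\varepsilon},\qquad\delta=w^{1+\varepsilon},\qquad k=\lceil4/\varepsilon\rceil,\qquad n=\lceil7/\varepsilon\rceil,\qquad\alpha_0=\frac{x_{\max}}{2n}.$$
By (2), $Dw^4\le1$ and $D\kappa\lesssim w_*^{3\varepsilon}\le w^{2\varepsilon}$.

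Write $\nu=\nu_+-\nu_-$ for the measure of Proposition 1. For $0\le\tau\le1$, let $\mathcal P_\tau$ be a Poisson process of particles with intensity $\delta(\tau\nu_++(1-\tau)\nu_-)$. Define
$$x_\tau=\tau\delta h+\sum_{p\in\mathcal P_\tau}p,\qquad \bar P_\tau=\mathbb EP_{x_\tau}.$$
There are finitely many particle types. Differentiating their Poisson probabilities and the term $\tau\delta h$ gives
$$
\frac{d\bar P_\tau}{d\tau}=\delta\,\mathbb E\Big[\int(P_{x_\tau+p}-P_{x_\tau})\,d\nu(p)-\mathcal D_{x_\tau}[Ah]\Big].
$$
Insert (6). The terms of order $m\le k$ combine into $\mathcal D_{x_\tau}[T_m]/m!$. Also $\|Ap\|^2\lesssim\kappa$ by Lemma 3(c). Lemma 1 and Proposition 1 now yield
$$
\Big\|\frac{d\bar P_\tau}{d\tau}\Big\|_1\lesssim\delta w\sqrt D\sum_{m=1}^k(D\kappa)^{(m-1)/2}+\delta w^{-4}(D\kappa)^{(k+1)/2}\lesssim w^\varepsilon .
$$
Hence $\|\bar P_1-\bar P_0\|_1\to0$, uniformly in $U$ and in the scanner parameters.

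### D. Proof of Theorem 1 – Part 3

It remains to show that the images are admissible and that their ROI averages differ.

Cover $\mathbb B$ by $O(w^{-6})$ balls of radius $w^2$. The number of particles meeting one ball is Poisson with mean $O(\delta/w)=O(w^\varepsilon)$. The probability that some ball meets at least $n$ particles is thus $O(w^{n\varepsilon-6})=O(w)$. Otherwise,
$$0\le x_\tau\le\delta\|h\|_\infty+x_{\max}/2,$$
so $x_\tau\in\mathcal X$ for large $D$.

Property 2 gives $\mathbb E\theta(x_1)-\mathbb E\theta(x_0)=\delta\theta(h)$. Each particle has $\theta(p)=O(w^3)$, so
$$\operatorname{Var}\theta(x_\tau)\lesssim\delta w^{-4}w^6=o(\delta^2).$$
Consequently $\theta(x_\tau)$ is within $\delta|\theta(h)|/4$ of its mean with probability $1-o(1)$.

Given any estimator, guess $\tau\in\{0,1\}$ by choosing the nearer mean. By Part 2, the average error probability of this test is at least $1/2-o(1)$. Under the equal mixture of the two distributions, it follows that
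$$x\in\mathcal X\quad\text{and}\quad|\hat\theta-\theta(x)|\ge\delta|\theta(h)|/4$$
with probability at least $1/2-o(1)$.

Thus $\mathcal E(\mathcal X)\gtrsim\delta=w_*^{(1+\varepsilon)^2}\ge D^{-\varepsilon}w_*$, where we used $w_*\ge D^{-1/3}$. Since $\varepsilon$ is arbitrary, the constant can be absorbed. This proves Theorem 1. ∎

## VII. Proof of the Upper Bound

### A. Preliminaries

#### 1) A smooth sinogram weight

The next proof combines Grangeat's identity [18] with signed counting of intersections, in the spirit of [19].

**Lemma 4.** *Under (A1) and (A2), there is $\psi\in C_c^\infty((0,1)\times\mathbb S^2)$, vanishing near the directions $\pm a'(t)$, such that (3) holds on $\mathcal X$.*

*Proof.* First let $x$ be smooth and supported in $\mathbb B$. Let $\tilde x(n,q)$ be the $q$-derivative of its integral over the plane $n\cdot u=q$. Plancherel's formula and polar coordinates give
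$$
\theta(x)=c_1\iint\tilde\varphi\,\tilde x\,dq\,dn,\qquad
\tilde x(n,n\cdot a(t))=c_2\int Ax(t,\omega)\,\delta_0'(n\cdot\omega)\,d\omega .
$$
Here $\delta_0$ is the Dirac distribution and $c_1,c_2$ are absolute constants.

By (A2), for $n$ in a small open set there are fixed $t_\pm\in(0,1)$ with $\pm n\cdot a(t_\pm)>1$. Since $\tilde\varphi$ vanishes for $|q|\ge1$,
$$
\int\tilde\varphi\tilde x\,dq=\int_{t_-}^{t_+}(\tilde\varphi\tilde x)(n,n\cdot a(t))\;n\cdot a'(t)\,dt .
$$
This substitution needs no monotonicity, and the factor $\tilde\varphi$ vanishes near both endpoints. A partition of unity in $n$ therefore gives
$$\theta(x)=\iint\beta(t,n)\,\tilde x(n,n\cdot a(t))\,dn\,dt$$
with $\beta$ smooth and compactly supported.

Take $\psi=c_2\int\beta(t,n)\delta_0'(n\cdot\omega)\,dn$. It is smooth, being the integral of a derivative of $\beta$ over a great circle. Polar coordinates give
$$
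\int\psi\,Ax\,d\omega=\int x(u)\,\frac{\psi(t,\omega(t,u))}{4\pi|u-a(t)|^2}\,du,\qquad\omega(t,u)=\frac{u-a(t)}{|u-a(t)|}.\tag{15}
$$
Thus (3) extends to $\mathcal X$ by approximation in $L^1$. By (A1), rays near $\pm a'(t)$ miss $\mathbb B$, so we may cut $\psi$ off there. ∎

#### 2) Regularity of projections

Choose $0<s_1<s_2$ such that the function
$$g(t,\xi)=\int_{s_1}^{s_2}x(a(t)+s\xi)\,ds,\qquad\xi\in\mathbb R^3,$$
equals $Ax(t,\xi/|\xi|)/|\xi|$ for $1/2\le|\xi|\le3$ and all $x\in\mathcal X$. Put
$$\Omega(\tau)=\int|\hat x(f)|^2\min\{1,\tau|f|\}\,df .$$

On $\mathcal X$ we have $\Omega\lesssim1$. On $\mathcal X_{\rm TV}$ we have $\|x(\cdot+u)-x\|_2^2\le x_{\max}L|u|$. Averaging this inequality over $|u|\le1/K$ gives $\int_{|f|>K}|\hat x|^2\lesssim1/K$. Hence, for small $\tau$,
$$\Omega(\tau)\lesssim\tau\log(1/\tau)\quad\text{on }\mathcal X_{\rm TV}.\tag{16}$$

**Lemma 5.** *For small $|\tau|$, with $t$ ranging over a small fixed neighborhood of $[0,1]$,*
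$$
\iint\Big(|g(t,\xi+\tau a'(t))-g(t,\xi)|^2+|g(t+\tau,\xi)-g(t,\xi)|^2\Big)\,d\xi\,dt\lesssim|\tau|\,\Omega(|\tau|).
$$

*Proof.* The Fourier transform of $g$ in $\xi$ is $\Psi_f(q(t))$, where
$$q(t)=f\cdot a(t),\qquad \Psi_f(q)=\int_{1/s_2}^{1/s_1}\varrho\,\hat x(\varrho f)e^{i\varrho q}\,d\varrho .$$
Let $Z_f=|\Psi_f|^2+|\Psi_f'|^2$. By (A2), for $f\neq0$ the function $q$ takes each value a bounded number of times. Together with Plancherel's formula, this gives
$$
\int Z_f(q(t))|q'(t)|\,dt\lesssim\int_{\mathbb R}Z_f\lesssim\int_{1/s_2}^{1/s_1}|\hat x(\varrho f)|^2d\varrho .\tag{17}
$$
The first difference multiplies the Fourier transform by $e^{i\tau q'(t)}-1$, and
$$|e^{i\tau q'}-1|^2\lesssim|\tau|\,|q'|\min\{1,|\tau||f|\}.$$
For the second difference, use
$$|\Psi_f(q_1)-\Psi_f(q_0)|^2\lesssim\min\{1,q_1-q_0\}\int_{q_0}^{q_1}Z_f\qquad(q_0\le q_1).$$
This is Cauchy–Schwarz on short intervals and the one-dimensional Sobolev inequality on long ones. It bounds the squared difference by a constant times
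$$\min\{1,|\tau||f|\}\,\Big|\int_t^{t+\tau}Z_f(q(t'))|q'(t')|\,dt'\Big| .$$
In both cases, integrate over $t$, apply (17), and integrate over $f$. ∎

### B. Proof of Theorem 2 – Part 1

From now on, $w,\gamma,M$ are as in Section III. This part shows that
$$\theta(x)=\int\psi_\gamma\,Ax\,d\mu+O(1/D).\tag{18}$$

By (A2) and compactness, the derivative of $t\mapsto\Delta(t,\omega(t,u))$ is bounded away from zero wherever this function is small, uniformly for $u\in\mathbb B$. Apply (15) to $\psi-\psi_\gamma$ and integrate over $t$. Use $\Delta$ as the integration variable on each of the $O(1)$ intervals where it is small. The vanishing moments of $\chi$ then give
$$\iint(\psi-\psi_\gamma)Ax\,dt\,d\omega=O(\gamma^M)=O(1/D).$$

Again by (15), the function $t\mapsto\int\psi_\gamma Ax\,d\omega$ is compactly supported in $(0,1)$ and has $M$th derivative $O(\gamma^{-M})$. By its Fourier series, replacing its integral by the average over the views costs $O((\gamma V)^{-M})$. This is $O(1/D)$ because $\gamma V\ge D^\varepsilon$, which proves (18).

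### C. Proof of Theorem 2 – Part 2

This part bounds the variation of the sinogram inside the bins. Let $m_B$ be the mean of $Ax$ on $B$, and let $\mathcal V=\sum_B\int_B|Ax-m_B|^2d\mu$. We claim that
$$\mathbb E\mathcal V\lesssim\gamma^{-4}\big(w\,\Omega(w)+w^2\big).\tag{19}$$
The argument reaches the thin direction of a bin by a commutator of the two motions in Lemma 5, an idea from [20].

Cells have diameter at most $w_*^2=o(w^2)$. A retained bin therefore has area $\asymp w^3$ in each view of its block, and
$$\mu(B)\asymp w^3\max\{w,1/V\},\qquad D_B:=D\mu(B)\gtrsim D^{3\varepsilon}.\tag{20}$$
Any two rays $(t,\omega)$ and $(t+\tau_0,\omega')$ in it satisfy
$$|\tau_0|\le2w,\qquad|\omega-\omega'|\lesssim w,\qquad|\det(\omega',\omega,a'(t))|\lesssim w^2,\qquad|\Delta(t,\omega)|\ge\gamma/2 .$$
The last bound holds because the bin meets $\operatorname{supp}\psi_\gamma$ and $w=o(\gamma)$.

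Put $d_0=a'(t)$ and $d_1=a'(t+w)$. Then $|\det(\omega',d_0,d_1)|\gtrsim\gamma w$. The vector $\xi'=\omega+\tau_1d_0+\tau_2d_1$ has direction $\omega'$ when
$$
\tau_1=-\frac{\det(\omega',\omega,d_1)}{\det(\omega',d_0,d_1)},\qquad
\tau_2=\frac{\det(\omega',\omega,d_0)}{\det(\omega',d_0,d_1)} .
$$
Both numerators are $O(w^2)$, so $|\tau_1|,|\tau_2|\le\bar\tau:=Cw/\gamma$.

The map $(\tau_1,\tau_2)\mapsto\xi'/|\xi'|$ has Jacobian $O(|\det(\omega,d_0,d_1)|)=O(w)$. For a nonnegative function, the average over the directions $\omega'$ of the bin is therefore at most $O(w\bar\tau^2/w^3)=O(\gamma^{-2})$ times its average over $[-\bar\tau,\bar\tau]^2$.

Bound each variance by the mean squared difference over pairs of rays in the bin. The offsets $\tau_0$ are multiples of $1/V$, and their number is comparable to the block size. Averaging over $U$ turns the average over the first view into an integral over $t$. We obtain
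$$
\mathbb E\mathcal V\lesssim\gamma^{-2}\sup_{|\tau_0|\le2w}\ \operatorname*{mean}_{|\tau_1|,|\tau_2|\le\bar\tau}\ \int_0^1\!\!\int\big|Ax(t,\omega)-Ax(t+\tau_0,\xi'/|\xi'|)\big|^2d\omega\,dt .
$$

The difference equals $g(t,\omega)-g(t+\tau_0,\xi')+O(\bar\tau)$. By homogeneity, we may replace the sphere by the shell $1\le|\xi|\le2$, at the cost of a constant and of doubling $\bar\tau$. Now join the two arguments of $g$ in four steps:

1. Add $\tau_1a'(t)$ to $\xi$.
2. Move the source from $t$ to $t+w$.
3. Add $\tau_2a'(t+w)$ to $\xi$.
4. Move the source to $t+\tau_0$.

Each step preserves $dt\,d\xi$ and is one of the motions in Lemma 5, with size $O(\bar\tau)$. Hence $\mathbb E\mathcal V\lesssim\gamma^{-2}(\bar\tau\,\Omega(\bar\tau)+\bar\tau^2)$. Since $\Omega(\bar\tau)\lesssim\gamma^{-1}\Omega(w)$, this proves (19).

### D. Proof of Theorem 2 – Part 3

This part controls the measurement noise and completes the proof.

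Condition on $U$. Consider a bin of $n$ cells, and let $q_B\in[e^{-2x_{\max}},1]$ be its mean of $e^{-Ax}$. Its sum $Y$ has law ${\rm Poisson}(\lambda)+\mathcal N(0,n\sigma^2)$, with $\lambda=nI_0q_B$. Let $\Gamma(z)$ denote the right side of (4). Direct calculation gives, for complex $|z|\le1/2$,
$$
\mathbb E\Gamma(z)=e^{\lambda z},\qquad
\mathbb E|e^{-\lambda z}\Gamma(z)|^2=\exp\big(\lambda|z|^2+n\sigma^2|\log(1+z)|^2\big).
$$
The first identity shows that $\mathbb E\hat l_B=L_J(q_B)$. Let $u_m$ be the coefficient of $z^m$ in $e^{-\lambda z}\Gamma(z)$. Expanding $L_J$ about $q_B$ gives
$$\hat l_B-L_J(q_B)=\sum_{m=1}^JL_J^{(m)}(q_B)\,(nI_0)^{-m}u_m .$$

Apply Cauchy's formula on the circle $|z|=\frac12(nI_0+n\sigma^2)^{-1/2}$. Since $D_B=nI_0^2/(I_0+\sigma^2)$, it yields
$$(nI_0)^{-m}(\mathbb Eu_m^2)^{1/2}\le C\big(2/\sqrt{D_B}\big)^m$$
with an absolute constant $C$. Comparison with the series of $-\log q$ gives $|L_J^{(m)}(q)|\le(m-1)!\,q^{-m}$. By (20), $J=o(\sqrt{D_B})$, so the resulting bounds decay geometrically in $m$. Thus $\operatorname{Var}\hat l_B\lesssim1/D_B$. The bins are independent, and so
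$$\operatorname{Var}(\hat\theta\mid U)\lesssim\sum_B\frac{\mu(B)^2}{D\mu(B)}\le\frac1D .$$

We turn to the bias. Since $0\le Ax\le2x_{\max}$, Taylor's formula bounds $|m_B+\log q_B|$ by a constant times the variance of $Ax$ on $B$. Also, $\psi_\gamma$ varies by $O(w/\gamma)$ on a bin. Therefore
$$
\Big|\sum_B\int_B\psi_\gamma(Ax-m_B)\,d\mu\Big|\lesssim\frac w\gamma\sqrt{\mathcal V}\le\frac{w^2}{\gamma^2}+\mathcal V .
$$
Combining these estimates with (18) and (19) gives
$$\mathbb E|\hat\theta-\theta(x)|\lesssim D^{-1/2}+\gamma^{-4}\big(w\,\Omega(w)+w^2\big).$$
On $\mathcal X$ this is $O(D^{5\varepsilon}w_*)$. On $\mathcal X_{\rm TV}$ it is $O(D^{6\varepsilon-1/2}\log D)$, by (16) and $w_*^2\le D^{-1/2}$. Both upper bounds follow for large $D$.

Finally, the images $0$ and $cD^{-1/2}h$ belong to $\mathcal X_{\rm TV}$ for large $D$. Integrating Lemma 1 with $m=1$ along the segment between them shows that their data laws differ by $O(c)$ in total variation. For a small fixed $c$, the testing argument of Section VI-D gives $\mathcal E(\mathcal X_{\rm TV})\gtrsim D^{-1/2}$. This proves Theorem 2. ∎
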